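\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\M}{\mathsf M}
\newcommand{\Hact}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}
\title{Interruption without Career Concerns:\\ A Sharp Bound on the Value of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Lashkery and Lukyanov show that an adviser with concave career returns may withhold a project so that workers lose the know-how that would lead them to test her. I show that concavity can be dropped. For suitable costs, a patient adviser and weak outside assessments, the same interruption occurs under any continuous convex career return, or none at all, and it raises project surplus. I then determine how valuable it can be. If uninterrupted work captures a share $z$ of the value of knowing the adviser's ability, a plan that begins by interrupting captures at most $\max\{\sqrt z,\,2z-z^2\}$. The bound holds up to an error that vanishes, for a fixed test, as assessments become rare or the adviser becomes patient. Every point of this frontier is approached by economies in which an adviser with no career concerns interrupts in every sequential equilibrium. In the limit, forgetting can be worth one quarter of the value of full information, and no more.
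\end{abstract}
\medskip
\noindent\textit{Keywords:} career concerns; delegated implementation; organizational forgetting; social learning.

\section{Introduction}\label{sec:intro}

An engineer has been warned that the ordinary design will not be enough for her project. If she learned that design from the previous team, she can cheaply try it anyway, and the result shows whether the warning was right. If she did not, she buys a more expensive solution, and little is learned. \citet{LL2026} build a model around this choice. They show that the adviser who issues the warnings may withhold one project in order to break the chain of teams that know the design. She does so because her career returns are concave, which makes evaluation costly to her.

One would expect this curvature to be indispensable. Think of an adviser who cares only about the surplus from projects. By withholding a project she loses its return and destroys a cost-saving skill. She also gives up a strong test of her judgment, which would help later teams, in exchange for weak outside assessments. Each effect appears to work against her.

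Such an adviser may nevertheless interrupt. Workers ignore the value of their tests to their successors, and they stop testing once they trust the adviser enough. One more confirmed warning can lift her reputation so far that weak assessments would take a very long time to bring it back. An interruption stops testing just before this happens, at a reputation from which a single unfavorable finding persuades a worker to rebuild the skill. Testing then resumes from a lower belief and continues for longer.

The paper has three results. The first removes concavity from the existence theorem. Fix any test in which the warning accuracies of the two ability types average more than one half. Fix also any frequency of outside assessments and any continuous convex career return, with any nonnegative weight. The remaining parameters can be chosen so that the equilibrium follows the path of Lashkery and Lukyanov: a test, a confirmation, an interruption, and a return to work under intensive implementation. Preserving knowledge removes the interruption and lowers project surplus. This happens even though the assessments are Blackwell dominated by the test.

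The second and main result limits how far this effect can go. Measure performance as a share of the gain that would follow from revealing the adviser's ability. If uninterrupted work achieves the share $z$, a plan that begins with an interruption achieves at most
\[
\Phi(z)=\max\{\sqrt z,\;2z-z^2\}.
\]
The bound allows any number of later interruptions. It carries an explicit error term, which is small when assessments are rare, or discounting is slight, relative to the informativeness of the test.

The third result shows that $\Phi$ cannot be lowered at any point. Each of its two branches is approached by a family of economies in which an adviser with no career concerns interrupts in every sequential equilibrium. The largest gain, $\Phi(z)-z=1/4$, occurs at both $z=1/4$ and $z=1/2$. Near the two ends of the frontier, preserving knowledge destroys almost all project surplus, or multiplies by an arbitrary factor the discounted time for which a low-ability adviser goes untested. These limiting economies use nearly conclusive tests and reputations close to one.

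\subsection{Related literature}

The model is that of \citet{LL2026}. Their Theorem 4.1 constructs an interruption under the career return $2p-p^2$, and their Section 5 shows that preserving knowledge removes it in their example. They do not rank the two arrangements by welfare. I borrow their transformation of continuation values, their argument for why successors learn, and their treatment of off-path learning.

The closest result on curvature points in the opposite direction. In a model without inherited knowledge, \citet[Corollary 3.2]{LV2026} prove that an expert with affine or convex career returns releases every implementable project. Silence leaves their state unchanged, and the same reasoning applies to the knowledge-preserving economy below. The conclusion fails once silence can erase a skill. The cost of evaluation under risk aversion goes back to \citet{HR1986}.

In \citet{BC2007}, a leader stops the flow of public information to influence a follower with different preferences. Here the adviser and the worker can agree about every current project and differ only in horizon. \citet{KMP2014} and \citet{CH2018} study planners who make short-lived agents explore by controlling what those agents know, whereas the present adviser can hide nothing. It is also known that additional public information can lower welfare in social learning; see \citet{BHTW2024}. The contribution here is to show that destroying a productive skill can serve exploration, and to find the sharp limit of that instrument.

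On the technical side, log reputation is a two-threshold relative of the oscillating random walk of \citet{Kemperman1974}. I draw the outcomes of each experiment in advance, as is customary for bandits \citep{LS2020}. One step uses the restart argument behind the new-worse-than-used property of geometric sums \citep{Brown1990}.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:shares} defines the measure of performance. Section~\ref{sec:existence} constructs the interruption. Section~\ref{sec:frontier} derives the frontier, and Section~\ref{sec:conclusion} discusses its scope. The longer proofs are in the appendices.

\section{The model}\label{sec:model}

\subsection{Projects and evidence}

An adviser faces one short-lived worker at each date $t=0,1,\ldots$. Nobody observes her ability $\theta\in\{B,G\}$. Her reputation $p_t\in(0,1)$ is the public probability of $G$. At each date she either withholds the project, which yields no surplus and no evidence, or releases it with a warning.

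The worker implements a released project in one of two ways. Standard implementation, $\M$, costs $c_M$. It yields output one if the warning is wrong and zero if the warning is confirmed. Confirmation has probability $q_\theta$, where $0<q_B<q_G<1$. I call a use of $\M$ a \emph{test}.

Intensive implementation, $\Hact$, costs $c_H<1$ and always yields output one. It comes with an \emph{assessment}, which produces a finding with probability $\varepsilon\in(0,1)$. A finding is favorable with probability $a_\theta$ and unfavorable otherwise, where $0<a_B<a_G<1$. Releases, implementation choices and outcomes are public. Outcomes are drawn afresh at each date, conditional on $\theta$.

\subsection{Inherited knowledge}

The worker privately knows whether she is experienced, $K_t=1$, or not, $K_t=0$. An inexperienced worker pays a reconstruction cost $b>0$ to use $\M$. With $q(p)=pq_G+(1-p)q_B$, expected surpluses are
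\[
U_M(p,k)=1-q(p)-c_M-(1-k)b,\qquad U_H=1-c_H>0.
\]
The worker takes the larger of the two, and takes $\Hact$ at a tie.

During a test, and before its outcome, the next worker may privately pay an independent cost, uniform on $[0,\bar\kappa]$, to become experienced. She compares this cost with the expected saving on her own project. If she does not pay, or if there is no test, $K_{t+1}=0$. The public probability that $K_t=1$ is $x_t$.

The \emph{knowledge-preserving economy} is the counterfactual of \citet{LL2026}. There, withholding leaves $K$ unchanged, $\M$ sets it to one, and $\Hact$ sets it to zero.

\subsection{Preferences and equilibrium}

The adviser maximizes
\[
\E\sum_{t\ge0}\delta^t\,[u_t+\beta r(p_{t+1})],\qquad 0<\delta<1,
\]
where $u_t$ is project surplus. Lashkery and Lukyanov take $r(p)=2p-p^2$ and $\beta>0$. My only change is to take $r$ continuous and convex on $[0,1]$, and $\beta\ge0$. The adviser is \emph{risk neutral} if $\beta r$ is affine. Reputation is a martingale, so a risk-neutral adviser simply maximizes project surplus.

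The solution concept is sequential equilibrium, with the tie rule above. No player has private information about $\theta$, so only outcomes move $p$. An equilibrium is \emph{stationary} if it depends on public history only through $(p,x)$.

\section{Implementation and the value of information}\label{sec:shares}

\subsection{Who tests the adviser?}

Put $d=q_G-q_B$ and $D=c_H-c_M$, and assume throughout that $q_B+b<D<q_G$. An inexperienced worker tests exactly when $p<p_R$, and an experienced worker exactly when $p<p_T$, where
\[
p_R=\frac{D-b-q_B}{d},\qquad p_T=\frac{D-q_B}{d}.
\]
Knowledge therefore changes implementation on $[p_R,p_T)$. It is convenient to measure odds relative to the upper threshold:
\[
L(p)=\frac{p/(1-p)}{p_T/(1-p_T)},\qquad \rho=L(p_R)<1,\qquad \lambda=\frac{p_R}{p_T}.
\]
The two thresholds become $\rho$ and $1$. A confirmation, a disconfirmation and an unfavorable finding multiply $L$ by, respectively,
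\[
\mu=\frac{q_G}{q_B}>1,\qquad \nu=\frac{1-q_G}{1-q_B}<1,\qquad \omega=\frac{1-a_G}{1-a_B}<1.
\]
Conditional on $\theta=B$, the process $L_t=L(p_t)$ is a martingale.

The assessment is Blackwell dominated by the test if $\omega\ge\nu$ and $a_G/a_B\le\mu$. Indeed, the pair of probabilities of each assessment outcome is then a nonnegative combination of $(q_B,q_G)$ and $(1-q_B,1-q_G)$, and the coefficients define a garbling.

\subsection{How much of the value of information is captured?}

Suppose ability were revealed. Experienced workers would use $\Hact$ under $G$ and $\M$ under $B$. Relative to using $\Hact$ forever, the gain would be
\[
\Gamma(p)=\frac{(1-p)(D-q_B)}{1-\delta}.
\]
I call $\Gamma(p)$ the value of full information.

A \emph{plan} is any rule for release and learning decisions, with implementation given by the thresholds. It may depend on the past and on independent randomization, and it need not be an equilibrium. Define
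\[
g_t=\begin{cases}
1-L_t&\text{at a test with }K_t=1,\\
\lambda(1-L_t/\rho)&\text{at a test with }K_t=0,\\
0&\text{otherwise.}
\end{cases}
\]
Let $\M_t$ be the event of a test at date $t$, so that $0\le g_t\le\one_{\M_t}(1-L_t)$. Writing $\E_B$ for expectation under low ability, set
\[
v=(1-\delta)\E_B\sum_t\delta^tg_t,\qquad s=(1-\delta)\E_B\sum_t\delta^t\one_{\M_t}.
\]
Then $0\le v\le s\le1$. The number $1-s$ is the discounted fraction of time for which a low-ability adviser goes untested. The next lemma shows that $v$ is the \emph{share} of $\Gamma(p)$ that the plan captures.

\begin{lemma}\label{lem:share}
The expected discounted project surplus of a plan starting at $p$ is
\[
U_H\,\E\sum_t\delta^t\one\{\text{release at }t\}+\Gamma(p)\,v.
\]
\end{lemma}
\begin{proof}
A test adds $d(p_T-p_t)$ to $U_H$ if $K_t=1$, and $d(p_R-p_t)$ if $K_t=0$. In both cases the addition equals $(D-q_B)(1-p_t)g_t$. Bayes' rule gives $\E[(1-p_t)g_t]=(1-p)\E_Bg_t$.
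\end{proof}

There is \emph{full renewal} if the next worker learns at every test with $p<p_T$, after every history. The \emph{uninterrupted plan} has full renewal and releases every project. Its share when the first worker is experienced is denoted by $\widetilde v(p)$. The \emph{single-interruption plan} has full renewal, withholds at date $0$, and releases at all later dates.

\section{Interruptions without concavity}\label{sec:existence}

\subsection{The adviser's problem}

Assume full renewal, and subtract $\beta r(p)/(1-\delta)$ from the adviser's value. What remains, when the knowledge state is known to be $k$, is the unique bounded solution of
\begin{equation}\label{eq:bellman}
W_k(p)=\max\{\delta W_0(p),\,Q_k(p)\},
\end{equation}
where the value of release is
\[
Q_k(p)=\max\{U_M(p,k),U_H\}+\frac{\beta}{1-\delta}\,[\E r(p')-r(p)]+\delta\,\E W_{k'}(p').
\]
Here $(p',k')$ is the state after the implementation that the worker chooses. Convexity makes the middle term nonnegative, so
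\begin{equation}\label{eq:floor}
W_k(p)\ge Q_k(p)\ge U_H/(1-\delta)>0.
\end{equation}

I use two conditions. The first is the learning condition of Lashkery and Lukyanov, written in the present notation. The second is needed only for statements about all equilibria.
\begin{gather}
\nu<\rho,\qquad \bar\kappa<b(1-D),\tag{K}\label{eq:K}\\
\lambda(1-\nu/\rho)>\delta.\tag{U}\label{eq:U}
\end{gather}

\begin{proposition}\label{prop:eq}
Assume \eqref{eq:K}.
\begin{enumerate}
\item There is a stationary sequential equilibrium with full renewal in which the adviser solves \eqref{eq:bellman}. She releases whenever $x=0$ or $p\notin[p_R,p_T)$.
\item If she is risk neutral and \eqref{eq:U} holds, then every sequential equilibrium has full renewal, and in each of them she solves \eqref{eq:bellman}.
\item In the knowledge-preserving economy she releases every project.
\end{enumerate}
\end{proposition}

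The proof is in Appendix~\ref{app:eq}. By part (iii), $\widetilde v(p)$ is the share achieved when knowledge survives interruptions.

\subsection{An example with no career concerns}

Take $\beta=0$ and
\begin{equation}
\begin{gathered}
q_B=0.5,\quad q_G=0.999,\quad c_M=0.0505,\quad c_H=0.8,\quad b=0.499/6,\\
\delta=0.99,\quad\varepsilon=0.1,\quad a_B=0.05,\quad a_G=0.09,\quad\bar\kappa=0.001.
\end{gathered}\tag{E}\label{eq:E}
\end{equation}
The thresholds are $p_R=1/3$ and $p_T=1/2$. Condition \eqref{eq:K} holds, and the assessment is Blackwell dominated by the test. Start from the reputation $p_0\simeq0.205$ at which a confirmation leads to $p_1=0.34$. The first project is released and tested. Suppose that the warning is confirmed.

If the adviser releases the next project, a second confirmation raises her reputation to about $0.507$. Testing then stops and the skill is lost. At least seventeen unfavorable findings are needed before anyone rebuilds it.

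If she withholds, the following workers use $\Hact$. One unfavorable finding lowers her reputation to about $0.330$, and a worker reconstructs the standard procedure. A confirmation now raises it only to about $0.496$, so she is tested again. A low-ability adviser must pass two tests instead of one. The following estimates show that this is worth the delay.

\begin{proposition}\label{prop:scalar}
Let $L=L(p)$ satisfy $\omega L<\rho\le L<1\le\mu L$. Let $j,n\ge1$ be integers with $\omega^{j-1}\mu L\ge\rho$ and $\mu^{n-1}\omega L<1$. Put
\[
\phi=\frac{\delta\varepsilon(1-a_B)}{1-\delta+\delta\varepsilon(1-a_B)},\qquad
\psi=\frac{\delta\varepsilon(1-a_B)}{1-\delta+\delta\varepsilon},
\]
\[
\overline v=1-\delta q_B(1-\phi^j),\qquad
\underline v=\delta^{n+1}\psi\,(q_G^n-q_B^n).
\]
Starting from $(p,1)$, every plan that releases at date $0$ has $v\le s\le\overline v$, and the single-interruption plan has $v\ge\underline v$. If
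\begin{equation}\label{eq:scalar}
\underline v-\overline v>U_H/\Gamma(p),
\end{equation}
then a risk-neutral adviser solving \eqref{eq:bellman} strictly prefers to withhold at $(p,1)$, and her optimal plans have $v\ge\underline v$.
\end{proposition}
\begin{proof}
Condition on $\theta=B$. After a release and a confirmation, relative odds are at least one, so knowledge is lost. The next test requires at least $j$ unfavorable findings. The expected discount factor over the wait for each of them is at most $\phi$. Hence
\[
s\le(1-\delta)+\delta(1-q_B)+\delta q_B\phi^j=\overline v.
\]

Under the single-interruption plan, let $\tau\ge1$ be the date of the first finding. Then $\E_B[\delta^\tau\one\{\text{it is unfavorable}\}]=\psi$. After an unfavorable first finding, the next $n$ dates are all tests. Let $L'$ be the relative odds after them. At each later date, $g_t\ge(1-\widehat L_t)^+$, where $\widehat L$ is the martingale that starts at $L'$ and is stopped on entering $[1,\infty)$. By Jensen's inequality, the conditional mean of $g_t$ is at least $(1-L')^+$. Restricting to the event that the $n$ tests are not all confirmations, the mean of $(1-L')^+$ is at least
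\[
1-q_B^n-\omega L(1-q_G^n)\ge q_G^n-q_B^n.
\]
Summing over dates $t\ge\tau+n+1$ gives $v\ge\underline v$.

The single-interruption plan forgoes $U_H$ once. By Lemma~\ref{lem:share} and \eqref{eq:scalar}, it beats every plan that releases at date $0$. An optimal plan therefore also withholds at date $0$. It yields at least as much surplus from no more releases, so its share is at least $\underline v$.
\end{proof}

At $p_1$ in \eqref{eq:E}, we have $L=17/33$, $\rho=1/2$, $\mu=1.998$ and $\omega=91/95$. We may take $j=17$ and $n=2$. Since $\phi<0.904$ and $0.904^{17}<0.18$,
\[
\overline v<0.595,\qquad
\underline v=0.99^3\cdot\frac{0.09405}{0.109}\cdot0.748001>0.626,\qquad
\frac{U_H}{\Gamma(p_1)}=\frac{0.2}{16.467}<0.013.
\]
The adviser thus interrupts. Surplus exceeds that of the knowledge-preserving economy by more than $0.3$, while all discounted learning costs together are at most $0.1$. All the inequalities are strict, so they hold on an open set of the parameters in \eqref{eq:E}.

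To obtain the interruption in every equilibrium, keep the signals, $\delta$, $\rho$ and $L$. Choose costs so that $p_T=250/251$ and $U_H=0.002$, and take $\bar\kappa<b(1-D)$. Then $\lambda=251/252$, so \eqref{eq:U} holds. Also $U_H/\Gamma<0.006$, so \eqref{eq:scalar} still holds.

\subsection{Existence for every convex career return}

The nearly conclusive test in the example only simplifies the arithmetic. The interruption also occurs with noisy tests, and when the adviser enjoys reputational risk.

\begin{theorem}\label{thm:convex}
Fix a test with $q_B+q_G>1$, implementation costs with $q_B<D<q_G$ and $c_H<1$, a frequency $\varepsilon\in(0,1)$, a weight $\beta\ge0$, and a continuous convex $r$. Choose $b$ so that $\rho=1/\mu$, and let $\bar\kappa<b(1-D)$.

For every $\delta$ close enough to one, and then every small enough $a_B$ with $a_G=\sqrt\mu\,a_B$, the assessment is Blackwell dominated by the test and there is a stationary sequential equilibrium with the following path. At some $(p_0,1)$ with $p_0<p_R$, the adviser releases and is tested. A confirmation leads to $p_1\in(p_R,p_T)$, where she strictly prefers to withhold. She then resumes releasing, and workers use $\Hact$ during a phase that ends almost surely under low ability.

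In the knowledge-preserving economy she releases at $(p_1,1)$, and expected discounted project surplus from that state is strictly lower.
\end{theorem}

Appendix~\ref{app:convex} gives the proof. The theorem covers the test, implementation costs and assessment frequency of the example in \citet{LL2026}. Their other diagnostic, a single postponement that keeps the next worker experienced, can be reproduced too.

\begin{corollary}\label{cor:local}
In any economy constructed in Theorem~\ref{thm:convex}, $\varepsilon$ can be lowered so that, at $(p_1,1)$, withholding is strictly better than releasing, and releasing is strictly better than one knowledge-preserving postponement.
\end{corollary}
\begin{proof}
The thresholds and posterior maps do not depend on $\varepsilon$. The contraction in \eqref{eq:bellman} therefore makes $W$ continuous in $\varepsilon$, including at zero. The margin $A=\delta W_0(p_1)-Q_1(p_1)$ is positive at the original frequency. At zero it is negative by \eqref{eq:floor}, since there $W_0(p_1)=U_H/(1-\delta)$. Choose a frequency at which $0<A<\delta U_H$. The postponement is worth $\delta W_1(p_1)=\delta^2W_0(p_1)$, and
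\[
Q_1(p_1)-\delta^2W_0(p_1)=\delta(1-\delta)W_0(p_1)-A\ge\delta U_H-A>0.\qedhere
\]
\end{proof}

\section{The value of knowledge loss}\label{sec:frontier}

\subsection{How much can an interruption add?}

Measure the informativeness of the test by the squared Hellinger distance
\[
I=1-\sqrt{q_Bq_G}-\sqrt{(1-q_B)(1-q_G)}\in(0,1),
\]
and define
\[
\eta=\frac{1-\delta}{I},\qquad
\xi=\min\Big\{2\eta,\ \frac{\varepsilon}{1-\delta}\Big\}\le\sqrt{\frac{2\varepsilon}{I}}.
\]
For a fixed test, $\xi$ vanishes as $\delta\to1$ or as $\varepsilon\to0$, uniformly in all other parameters. The function $\Phi(z)=\max\{\sqrt z,2z-z^2\}$ is continuous and strictly increasing on $[0,1]$. It satisfies $z\le\Phi(z)\le z+1/4$, and its branches cross at $z=(3-\sqrt5)/2$.

\begin{theorem}\label{thm:bound}
Let $p\in[p_R,p_T)$. Every plan that starts at $(p,1)$ by withholding has
\[
v\le\Phi\big(\min\{1,\widetilde v(p)+\xi\}\big)\le\widetilde v(p)+\tfrac14+\xi.
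\]
\end{theorem}

The theorem does not involve the adviser's preferences, and it needs neither \eqref{eq:K} nor a Blackwell ranking. The proof, in Appendix~\ref{app:bound}, runs the interrupted and uninterrupted plans on the same evidence and treats discounting as a random deadline. Up to the error term, an interruption gains only when the uninterrupted plan is still in an intensive phase at the deadline. If reputation stayed far above $p_R$ during that phase, no plan could have tested much further. If it came close to $p_R$, the uninterrupted plan itself had a good chance of resuming tests. Balancing the two cases gives the two branches of $\Phi$.

\subsection{Can the bound be reached?}

\begin{theorem}\label{thm:sharp}
Let $z\in(0,1)$ and $0<\chi<\Phi(z)-z$. There is a sequence of economies with $\beta=0$, together with reputations $p\in[p_R,p_T)$, along which $\varepsilon\to0$, $\eta\to0$, and the following holds. For any choice of $U_H\in(0,\chi\Gamma(p)]$, holding $D$ fixed, the adviser withholds at $(p,1)$ in every sequential equilibrium, and the equilibrium shares $v$ satisfy
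\[
\widetilde v(p)\to z,\qquad v\to\Phi(z).
\]
If $z\ge(3-\sqrt5)/2$, the assessments can be taken to be Blackwell dominated by the test.
\end{theorem}

Appendix~\ref{app:sharp} gives the two constructions. In the first, as in \eqref{eq:E}, an interruption replaces one test by two. If one test exposes a low-ability adviser with probability $z$, two do so with probability $2z-z^2$. In the second, an interruption reduces from two to one the number of findings needed to restart a long series of tests. If the wait for two findings discounts the gain by $z$, the wait for one discounts it by $\sqrt z$.

\subsection{What does preserving knowledge cost?}

\begin{corollary}\label{cor:cost}
Let the economy start at $(p,1)$ with $p\in[p_R,p_T)$.
\begin{enumerate}
\item In an equilibrium with full renewal, a risk-neutral adviser withholds at this state only if $U_H\le(\frac14+\xi)\Gamma(p)$. No smaller constant can replace $\frac14$, even if the assessment is Blackwell dominated by the test.
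\item There are economies with $\beta=0$ in which preserving knowledge reduces project surplus to an arbitrarily small fraction of its value in any equilibrium.
\item There are economies with $\beta=0$ in which preserving knowledge multiplies the untested time $1-s$ of any equilibrium by an arbitrarily large factor.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), the adviser can deviate to the uninterrupted plan. Lemma~\ref{lem:share} then gives $U_H\le\Gamma(p)[v-\widetilde v(p)]$, and Theorem~\ref{thm:bound} applies. Sharpness follows from Theorem~\ref{thm:sharp} with $z=1/2$ and $\chi$ close to $1/4$.

For (ii), use Theorem~\ref{thm:sharp} with $U_H/[(1-\delta)\Gamma(p)]\to0$. The ratio of surpluses tends to $z/\Phi(z)$, which equals $\sqrt z$ for small $z$.

For (iii), take $z$ close to one. In equilibrium, $1-s\le1-v\to(1-z)^2$. With preservation, Lemma~\ref{lem:stack}(ii) gives $1-s\ge1-\widetilde v(p)-2\eta\to1-z$.
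\end{proof}

In the example of Lashkery and Lukyanov, $U_H=0.24$ exceeds the whole of $\Gamma(25/69)\simeq0.128$. No risk-neutral adviser would interrupt there, so curvature is indeed needed at their parameters.

\section{Discussion and conclusion}\label{sec:conclusion}

An adviser is proved right, holds back the next project, and returns once the team has lost a skill. She may be avoiding evaluation, as in \citet{LL2026}. She may also be trying to prolong it. Both motives produce this sequence, and under both the interruption can disappear when knowledge is preserved. The counterfactual alone therefore does not establish that preservation is desirable.

The results have limits. Theorem~\ref{thm:convex} places the reputation within one weak finding of the reconstruction threshold, and it does not say that such configurations are common. Theorem~\ref{thm:bound} compares plans at the history where the interruption occurs, and it is informative only when $\xi$ is small. The construction for the square-root branch uses assessments that are rare but not Blackwell dominated by the test. I have not determined that part of the frontier under Blackwell dominance, although the constant $1/4$ remains sharp there. Finally, the knowledge-preserving economy changes the transition rule by assumption, as it does in the original model.

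\appendix

\section{Equilibrium verification}\label{app:eq}

\begin{proof}[Proof of Proposition~\ref{prop:eq}]
(i) By \eqref{eq:floor}, $Q_0=W_0>\delta W_0$. Moreover $Q_1=Q_0+b$ below $p_R$, and $Q_1=Q_0$ from $p_T$ on. Under full renewal, the gain from releasing at $(p,x)$ is
\[
(1-x)Q_0(p)+xQ_1(p)-\delta W_0(p).
\]
It is positive at $x=0$, and at all $x$ when $p\notin[p_R,p_T)$. If $Q_1(p)\ge\delta W_0(p)$, let the adviser release at every $x$. Otherwise the gain has one zero, $\widehat x(p)\in(0,1)$. Let her release below it and withhold above it. Any mixture at the zero is optimal, and she releases there unless specified otherwise below.

Consider a test at $p<p_T$. With probability $1-q(p)>1-D$ it is disconfirmed, and relative odds fall below $\nu<\rho$. The next project is then released, and knowledge saves $b$. Knowledge never hurts its holder, and her private decision does not affect the adviser's action. By \eqref{eq:K}, every cost type strictly prefers to learn.

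It remains to specify learning at an off-path test with $p\ge p_T$. I follow \citet[Appendix C]{LL2026}. Knowledge matters only after a disconfirmation, which leads to some $p'$. If the next project is released for sure, learning is worth
\[
C=[1-q(p)]\big(\max\{U_M(p',1),U_H\}-\max\{U_M(p',0),U_H\}\big).
\]
If the adviser releases at $p'$ for every $x$, let the fraction $\min\{C/\bar\kappa,1\}$ with the lowest costs learn. Otherwise $C>0$. Let the fraction be $\min\{C/\bar\kappa,\widehat x(p')\}$, and let her release at $(p',\widehat x(p'))$ with probability $\min\{1,\bar\kappa\widehat x(p')/C\}$. In each case the learning cutoff is a best response. The rule is stationary because $p'$ determines $p$.

Finally, let every action be taken with a small positive probability. Since no action depends on $\theta$, Bayes' rule updates $p$ through outcomes only. The probability that the next worker is experienced converges to the specified fraction. Beliefs are therefore consistent.

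(ii) Take any sequential equilibrium and any history with $L(p)<\nu$. By Lemma~\ref{lem:share}, withholding yields surplus of at most $\delta U_H/(1-\delta)+\delta\Gamma(p)$. If the adviser instead releases forever, then $g_t\ge\lambda(1-L_t/\rho)$ at every date, whatever the learning decisions. Since $\E_BL_t=L(p)$, this yields at least $U_H/(1-\delta)+\lambda(1-\nu/\rho)\Gamma(p)$. By \eqref{eq:U} she releases. The learning argument in (i) now gives full renewal after every history. Her problem at known knowledge states is thus \eqref{eq:bellman}.

(iii) The transformed value is again positive. Withholding leaves the state unchanged and multiplies that value by $\delta$, so it is never optimal.
\end{proof}

\section{Proof of the upper bound}\label{app:bound}

All probabilities in this appendix are conditional on $\theta=B$.

\subsection{Drawing the evidence in advance}

Draw two independent iid sequences, one of test outcomes and one of assessment outcomes, including those with no finding. A plan reads the next unused entry of the appropriate sequence whenever a project is implemented. Let $S_m$ and $T_n$ be the log likelihood ratios of the first $m$ tests and the first $n$ assessments, with $S_0=T_0=0$. After these entries have been read, $\log L$ has changed by $S_m+T_n$.

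Let $N$ be an independent deadline with $\Prb(N\ge n)=\delta^n$, so that $v=\E g_N$. Define the independent variables
\[
X=\sup_{m\ge0}S_m,\qquad Y=\max_{0\le n\le N}(-T_n).
\]
The supremum is attained because $S_m\to-\infty$. Ville's maximal inequality, applied to the nonnegative martingale $e^{S_m}$, gives
\begin{equation}\label{eq:ville}
\Prb(X<h)\ge1-e^{-h}\qquad(h>0).
\end{equation}

\begin{lemma}\label{lem:stack}
Start at relative odds $L=L(p)<1$ and knowledge state $k$, and put $h=-\log L$.
\begin{enumerate}
\item Every plan has $v\le\Prb(X<h+Y)$. If $L\ge\rho$ and the plan withholds at date $0$, then
\[
v\le\Prb\big(X<h+Y,\ Y>\log(L/\rho)\big).
\]
\item Let $n_H\le\infty$ be the total number of intensive dates under the uninterrupted plan, and let $V=\Prb(n_H\le N)$. For that plan, $V\le s\le v+(3-k)\eta$.
\item Every plan has $v\le\widetilde v(p)+\varepsilon/(1-\delta)$.
\end{enumerate}
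\end{lemma}
\begin{proof}
(i) Suppose that date $t$ is a test and that $m$ tests precede it. Call it \emph{safe} if $\sup_{i\ge m}(S_i-S_m)<-\log L_t$. By \eqref{eq:ville}, its conditional probability of being safe is at least $1-L_t\ge g_t$. Hence $v$ is at most the probability that date $N$ is a safe test.

Suppose that it is, with $m$ earlier tests. For each $i<m$, test $i+1$ was run at relative odds below one, after some number $n\le N$ of assessments. Thus $S_i<h-T_n\le h+Y$. Safety gives $\sup_{i\ge m}S_i<h+Y$ as well, so $X<h+Y$. If $L\ge\rho$ and the plan begins by withholding, its first test is run by an inexperienced worker. This requires $Le^{T_n}<\rho$ for some $n\le N$.

(ii) The discounted number of tests is smallest when all intensive dates come first. Therefore $s\ge\E\delta^{n_H}=V$.

The process $\sqrt{L_t}$ is a nonnegative supermartingale, and its conditional mean falls by $I\sqrt{L_t}$ at a test. Since $L_t<1$ at every test,
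\[
\E\sum_t\one_{\M_t}L_t\le\E\sum_t\one_{\M_t}\sqrt{L_t}\le1/I.
\]
By Markov's inequality, a test at $L_t$ leads to $L_{t+1}\ge1$ with probability at most $L_t$. The expected number of such exits is thus at most $1/I$. The number of reconstructions is at most the number of exits plus $1-k$. At a test, $1-g_t$ equals $L_t$ if $K_t=1$ and is at most one otherwise. Hence
\[
s-v\le(1-\delta)(2/I+1-k)\le(3-k)\eta.
\]

(iii) Consider the tests that a plan runs before its first finding. The $i$th occurs at relative odds $Le^{S_{i-1}}<1$, and no earlier than date $i-1$. The uninterrupted plan from $(p,1)$ runs the same test at the same odds, at date $i-1$ and with an experienced worker. These tests therefore contribute at most $\widetilde v(p)$ to $v$. Dates after the first finding contribute at most the probability that one of the first $N$ assessments has a finding. This is at most $\varepsilon\E N\le\varepsilon/(1-\delta)$.
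\end{proof}

\subsection{Comparing the two probabilities}

\begin{lemma}\label{lem:key}
Let $\rho\le L<1$ and $k=1$, and put $\ell_0=\log(L/\rho)$. With $h$ and $V$ as in Lemma~\ref{lem:stack},
\[
P:=\Prb(X<h+Y,\ Y>\ell_0)\le\Phi(V).
\]
\end{lemma}
\begin{proof}
Call $\ell=\ell_0+S_m+T_n$ the \emph{position} after $m$ tests and $n$ assessments. The two thresholds are at positions $0$ and $w=\ell_0+h$. The uninterrupted plan alternates between testing runs, which end when $\ell\ge w$, and intensive runs, which end when $\ell<0$. \emph{Halt} it if it is about to read assessment $N+1$. The probability that it never halts is $V$. Put
\[
\alpha=\Prb(X<h),\qquad f=\Prb(X<w),\qquad y=\Prb(Y>\ell_0).
\]
Then $0<\alpha\le f<1$ and $y>0$. The first testing run is infinite with probability $\alpha$. With positive probability, a later testing run is reached without halting and is infinite. We can therefore write $V=\alpha+(1-\alpha)\zeta$ with $0<\zeta\le1$.

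Call an intensive run \emph{low} if it reaches a position below $\ell_0$ before the process halts. Let
\[
P_1=\Prb(\text{halt},\ Y>\ell_0),\qquad P_2=\Prb(\text{halt during a low run}).
\]

\emph{Step 1: the unused tests.} Suppose the process halts after $m$ tests. The halted history determines $Y$. Let $\ell_*\ge0$ be the lowest position of the last intensive run, including its starting point. By induction, each completed intensive run ends at the lowest value that $T$ has yet taken. The minimum of $T_0,\ldots,T_N$ is therefore attained in the last run, and $\ell_*=\ell_0+S_m-Y$.

The variable $X'=\sup_{i\ge m}(S_i-S_m)$ is independent of the halted history and has the law of $X$. Since $X\ge S_m+X'$, the event $X<h+Y$ requires $X'<w-\ell_*$. Its conditional probability is thus at most $f$. If the last run is not low, then $w-\ell_*\le h$, and the probability is at most $\alpha$. Consequently,
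\begin{equation}\label{eq:step1}
P\le V+P_1\qquad\text{and}\qquad P\le V+\alpha P_1+(f-\alpha)P_2.
\end{equation}

\emph{Step 2: a bound on $P_1$.} If $X\ge h$ and $Y\le\ell_0$, the first testing run ends, and the first intensive run cannot be completed before the halt. This event has probability $(1-\alpha)(1-y)$. Hence
\begin{equation}\label{eq:step2}
P_1\le1-V-(1-\alpha)(1-y)=(1-\alpha)(y-\zeta).
\end{equation}

\emph{Step 3: a bound on $P_2$.} Let $J\le\E N<\infty$ be the expected number of low runs. Consider the moment at which a run first falls below $\ell_0$. The deadline is memoryless and the remaining assessments are fresh. The run is therefore completed before the halt with conditional probability at least $y$. It follows that $P_2\le(1-y)J$.

After a completed run the position is negative, so the next testing run is infinite with conditional probability at least $f$. These infinite runs are mutually exclusive, and they exclude an infinite first run. Thus $V-\alpha\ge yfJ$. Using $f-\alpha\le(1-\alpha)f$, we obtain
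\begin{equation}\label{eq:step3}
(f-\alpha)P_2\le(1-\alpha)(1-y)fJ\le(1-\alpha)^2\,\zeta\,\frac{1-y}{y}.
\end{equation}

\emph{Step 4: the two branches.} If $y\le\sqrt\zeta$, the first inequality in \eqref{eq:step1}, together with \eqref{eq:step2} and the concavity of the square root, gives
\[
P\le\alpha+(1-\alpha)y\le\alpha+(1-\alpha)\sqrt\zeta\le\sqrt V.
\]
If $y>\sqrt\zeta$, the second inequality in \eqref{eq:step1}, together with \eqref{eq:step2} and \eqref{eq:step3}, gives
\[
P\le V+(1-\alpha)\Big[\alpha(y-\zeta)+(1-\alpha)\zeta\,\frac{1-y}{y}\Big].
\]
With $\alpha$ and $\zeta$ fixed, the right side is convex in $y$. On $[\sqrt\zeta,1]$ it is therefore largest at an endpoint. At $y=\sqrt\zeta$ it equals $\alpha+(1-\alpha)\sqrt\zeta\le\sqrt V$. At $y=1$ it equals $V+\alpha(1-V)\le2V-V^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Lemmas~\ref{lem:stack}(i) and \ref{lem:key} give $v\le\Phi(V)$, and Lemma~\ref{lem:stack}(ii) gives $V\le\min\{1,\widetilde v(p)+2\eta\}$. Lemma~\ref{lem:stack}(iii) and $\Phi(z)\ge z$ give the same bound on $v$ with $\varepsilon/(1-\delta)$ in place of $2\eta$. Take the smaller of the two bounds, and then use $\Phi(z)\le z+1/4$.
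\end{proof}

\section{Convex career returns}\label{app:convex}

This appendix proves Theorem~\ref{thm:convex}. The inequality $q_B+q_G>1$ is equivalent to $\mu\nu<1$, so \eqref{eq:K} holds with $\rho=1/\mu$. As $a_B\to0$ with $a_G=\sqrt\mu\,a_B$, we have $\omega\to1$. The assessment is then Blackwell dominated by the test.

Define $p_1$ and $p_0$ by $L(p_1)=\rho/\sqrt\omega$ and $L(p_0)=L(p_1)/\mu$. Write $L=L(p_1)$. For small $a_B$,
\[
\omega L<\rho<L<1<\mu L,\qquad p_0<p_R,
\]
and $p_1\to p_R$. All plans below start at $(p_1,1)$, and payoffs are multiplied by $1-\delta$. Limits as $a_B\to0$ are taken with $\delta$ fixed. The notation is that of Appendix~\ref{app:bound}.

\subsection{Project surplus}

Under low ability, let $F_0=\Prb(X\le\log\mu)$ and $F_1=\Prb(X\le\log(\mu/\nu))$. Conditioning on the first test and using \eqref{eq:ville},
\[
F_0=q_B\Prb(X=0)+(1-q_B)F_1,\qquad \Prb(X=0)\ge(1-q_B)(1-\nu)=d.
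\]

Take any plan that releases at date $0$. Bound its continuation after a confirmation as in Proposition~\ref{prop:scalar}, and after a disconfirmation by Lemma~\ref{lem:stack}(i). This gives
\[
v\le(1-\delta)+q_B\phi^j+(1-q_B)\Prb\big(X<\log(\mu/\nu)+Y\big).
\]
As $a_B\to0$, we may let $j\to\infty$, while $\phi\le\delta$ and $Y\le N\log(1/\omega)\to0$. The limit superior of the bound is at most
\[
(1-\delta)+(1-q_B)F_1\le(1-\delta)+F_0-q_Bd.
\]

Under the single-interruption plan, an unfavorable first finding starts a testing run at $\omega L<1/\mu$. That run is infinite with probability at least $F_0$. Lemma~\ref{lem:stack}(ii) therefore gives $v\ge\delta\psi(F_0-3\eta)$. This bound tends to $F_0$ as $a_B\to0$ and then $\delta\to1$.

Put $\Delta=q_Bd(1-p_R)(D-q_B)>0$. The forgone project costs only $(1-\delta)U_H$. By Lemma~\ref{lem:share}, for $\delta$ close to one and then $a_B$ small:
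\begin{quote}
(A) The single-interruption plan yields at least $\Delta/2$ more surplus than any plan that releases at date $0$.
\end{quote}

\subsection{Career payoffs}

Now draw ability from the prior, and draw the two outcome sequences conditional on it. A plan's career payoff is $\beta\E r(p_{N+1})$, where $p_{N+1}$ is the reputation after date $N$.

Let $\sigma=\inf\{m:S_m>\log\mu\}$. Let $\pi_m$ be the posterior computed from the prior $p_R$ and the first $m\wedge\sigma$ tests, and let $\pi_\infty$ be its limit. Write $\bar r_m=\E r(\pi_m)$ under that prior. Bounded convergence gives $\bar r_m\to\bar r_\infty$.

\emph{An upper bound for all plans.} Let $\widehat\pi_m$ be the true posterior given $N$, all randomization, the first $N+1$ assessments, and the first $m\wedge\sigma$ tests. This is a bounded martingale in $m$. If $m^*$ is the number of tests run through date $N$, then $m^*\wedge\sigma$ is a stopping time for it. Convexity gives
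\[
\E r(\widehat\pi_{m^*\wedge\sigma})\le\E r(\widehat\pi_\infty).
\]
As $a_B\to0$, $\max_{n\le N+1}|T_n|\to0$ in probability under either ability. Moreover $m^*>\sigma$ requires $\log\mu<S_\sigma<\log\mu+Y$, an event whose probability tends to zero. Hence $p_{N+1}-\widehat\pi_{m^*\wedge\sigma}$ and $\widehat\pi_\infty-\pi_\infty$ tend to zero in probability, uniformly over plans. Since $r$ is uniformly continuous,
\[
\limsup_{a_B\to0}\ \sup_{\text{plans}}\E r(p_{N+1})\le\bar r_\infty.
\]

\emph{A lower bound for the single-interruption plan.} Fix $m$, and let $\tau$ be the date of the first finding. If that finding is unfavorable, the first $m\wedge\sigma$ tests follow immediately, because $\omega L\mu<1$. Define a stopping time $\tau'$ as $\tau+1+(m\wedge\sigma)$ in that case, and as $\tau+1$ otherwise. Then $\E r(p_{\tau'})\to\bar r_m$ as $a_B\to0$, and
\[
\Prb(\tau'>N+1)\le\Prb(N<\tau+m)\le(1-\delta)(1/\varepsilon+m).
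\]
Since $r(p_t)$ is a submartingale, $\E r(p_{N+1})\ge\E r(p_{\tau'\wedge(N+1)})$. Therefore
\[
\liminf_{a_B\to0}\E r(p_{N+1})\ge\bar r_m-2\|r\|_\infty(1-\delta)(1/\varepsilon+m).
\]

Choose $m$ large, then $\delta$ close to one, and then $a_B$ small. We obtain (A) together with:
\begin{quote}
(B) No plan's career payoff exceeds that of the single-interruption plan by more than $\Delta/4$.
\end{quote}

\subsection{Completing the proof}

Take the equilibrium of Proposition~\ref{prop:eq}(i). By (A) and (B), withholding is strictly optimal at $(p_1,1)$. The adviser releases at $(p_0,1)$ and whenever $x=0$, which gives the stated path. Under low ability, $T_n$ has negative drift, so the intensive phase ends almost surely.

By optimality and (B), equilibrium surplus is at most $\Delta/4$ below that of the single-interruption plan. By (A), it exceeds the surplus of the uninterrupted plan by at least $\Delta/4$. Proposition~\ref{prop:eq}(iii) identifies the uninterrupted plan with the outcome of the knowledge-preserving economy. \qed

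\section{Economies that approach the frontier}\label{app:sharp}

This appendix proves Theorem~\ref{thm:sharp} by applying Proposition~\ref{prop:scalar}. The numbers $\overline v$ and $\underline v$ depend only on the signals, $\delta$, $\rho$ and $L$, so I choose these first and the costs afterward. In both constructions $q_G$ is chosen after $q_B$ and $\delta$. As $q_G\to1$, we have $\nu\to0$ and $I\to1-\sqrt{q_B}$, while $\rho$ stays bounded away from zero. We can therefore make $\eta$ arbitrarily small and arrange that
\begin{equation}\label{eq:preU}
1-\nu/\rho>\delta.
\end{equation}

\emph{Two tests instead of one.} Set $q_B=1-z$ and take any small $\varepsilon$. Choose $\delta$ so that $(1-\delta)/\varepsilon$ is small, and then $q_G$ close to one. Put
\[
\rho=1/\mu,\qquad a_G=\sqrt\mu\,a_B,\qquad L=\rho/\sqrt\omega,
\]
and finally take $a_B$ small. Proposition~\ref{prop:scalar} applies with $n=2$, since $\mu\omega L=\sqrt\omega<1$. As $a_B\to0$, we may let $j\to\infty$, so $\phi^j\to0$. Thus $\overline v$ can be made arbitrarily close to $1-q_B=z$, and $\underline v$ to $1-q_B^2=2z-z^2$. The assessment is Blackwell dominated by the test.

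\emph{One finding instead of two.} Take $q_B$ close to one, take $\omega$ and $a_B$ close to zero, and set $a_G=1-\omega(1-a_B)$. Choose $\delta$ close to one, and then $q_G$ close to one. Put
\[
\varepsilon=(1-\delta)\frac{\sqrt z}{1-\sqrt z},\qquad \rho=\omega,\qquad L=1/\sqrt\mu.
\]
Then $\omega L<\rho<\omega\mu L$ and $\rho<L<1<\mu L$, so Proposition~\ref{prop:scalar} applies with $j=2$. Let $n$ be the largest integer with $\mu^{n-1}\omega L<1$. Then $\mu^n>1/\omega$, which gives
\[
1\ge q_G^n-q_B^n\ge(1-\omega)q_G^n.
\]
The integer $n$ stays bounded as $q_G\to1$, and both $\phi$ and $\psi$ are close to $\sqrt z$. Thus $\overline v$ can be made arbitrarily close to $z$, and $\underline v$ to $\sqrt z$.

\emph{Costs.} Use the first construction if $z\ge(3-\sqrt5)/2$, and the second otherwise. This gives a sequence with $\overline v\to z$ and $\underline v\to\Phi(z)$. Discarding finitely many terms, assume $\underline v-\overline v>\chi$.

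In each economy, a choice of $p_T$ determines $p_R$ and $p$ through $\rho$ and $L$. Set $D=q(p_T)$ and $b=d(p_T-p_R)$, and take $\bar\kappa<b(1-D)$. As $p_T\to1$, we have $\lambda\to1$ and $\Gamma(p)\to0$. By \eqref{eq:preU}, we can choose $p_T$ so that \eqref{eq:K} and \eqref{eq:U} hold and $\chi\Gamma(p)<1-q_G$. Every $U_H\in(0,\chi\Gamma(p)]$ then corresponds to positive costs $c_H=1-U_H$ and $c_M=c_H-D$, and it satisfies \eqref{eq:scalar}.

By Propositions~\ref{prop:eq}(ii) and \ref{prop:scalar}, the adviser withholds at $(p,1)$ in every sequential equilibrium, with $v\ge\underline v$ and $\widetilde v(p)\le\overline v$. Hence $\liminf v\ge\Phi(z)$ and $\limsup\widetilde v(p)\le z$. Since $\xi\le2\eta\to0$ and $\Phi$ is continuous and strictly increasing, Theorem~\ref{thm:bound} forces $v\to\Phi(z)$ and $\widetilde v(p)\to z$. \qed

\end{document}
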